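# A Counting Proof of the Reordering Theorem for Decomposable Compositional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiroušek and Shenoy showed that a valuation that is decomposable with respect to a sequence of sets stays decomposable under every permutation having the running intersection property. Their proof relies on a lemma of Haberman about separators. We give a short self-contained proof, which counts the separators containing a given set. It needs no graphs or junction trees, and the sets may be nested or repeated. We then derive their formulas for conditioning by local computation, without using domination or any associativity property of composition. This second result assumes one more axiom from Shenoy's formulation of valuation-based systems, and an example shows that this axiom cannot be omitted.

## 1. Introduction

Valuation-based systems (VBS) were proposed by Shenoy [10, 11, 12] as a common axiomatic language for uncertainty calculi. Compositional models, which assemble a joint distribution from overlapping marginals, originated in probability theory [4]. Jiroušek and Shenoy [5, 6] carried them over to VBS and showed that decomposable models can be conditioned by local computation.

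Their central theorem, Theorem 5 of [6], says that a decomposable model does not change when its marginals are reordered, provided that the new ordering also has the running intersection property (RIP). We call it the reordering theorem. It allows the conditioning variable to be moved into the first marginal.

The proof in [6] gathers all removals at the end of the expression and then invokes Haberman's result [2, Lemma 2.8] that all RIP orderings have the same multiset of separators. The combinatorial work thus lies in the cited lemma. For the cliques of a chordal graph, this invariance belongs to the theory of junction trees [1, 8]. The shortest published proof known to us is that of Jensen and Jensen [3], which goes through spanning trees of maximal weight.

The purpose of this paper is to prove the reordering theorem directly from the definitions. We keep the reduction to separators from [6], and replace the theory behind it by one observation: under RIP, the separators containing a set $a$ belong to exactly those members of the sequence that contain $a$, except the first.

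The ingredients have precedents. Writing removal as combination with an inverse is a standard device [7, 9]. For chordal graphs, the counting identity we obtain is known as the clique and separator formula for the characteristic imset, see Studený and Cussens [13]. Our final cancellation step is the uniqueness part of Möbius inversion. The simplification consists in reading the identity straight from RIP, so that the invariance of separators follows with no preparation.

The paper is organized as follows. Section 2 lists the axioms, and Section 3 recalls composition. Section 4 proves the reordering theorem. Section 5 treats conditioning under the additional axiom. Section 6 compares the proof with the alternatives, and Section 7 concludes.

## 2. Valuation-Based Systems

We use the notation of [6] and recall only what is needed.

**Variables and Valuations.** The letters $a, r, s, t$ denote finite sets of variables. Every valuation is a valuation *for* such a set, and some valuations are designated as *normal*.

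**Marginalization.** A normal valuation $\tau$ for $t$ has, for every $s\subseteq t$, a marginal $\tau^{\downarrow s}$, which is a normal valuation for $s$. It is obtained by deleting the variables of $t\setminus s$ in any order. Hence $\tau^{\downarrow t}=\tau$, and $(\tau^{\downarrow s})^{\downarrow r}=\tau^{\downarrow r}$ for $r\subseteq s$.

**Combination and Removal.** These operators, written $\oplus$ and $\ominus$, satisfy the following axioms for normal valuations $\pi,\rho,\sigma$.

1. (*Domain*) If $\rho$ is for $r$ and $\sigma$ is for $s$, then $\sigma\oplus\rho$ and $\sigma\ominus\rho$ are normal valuations for $r\cup s$.
2. (*Semigroup*) Combination is commutative and associative, and it has an identity $\iota_\emptyset$, which is a normal valuation for $\emptyset$.
3. (*Combination and Removal*) $(\pi\oplus\sigma)\ominus\rho=\pi\oplus(\sigma\ominus\rho)$.

All of these are assumed in [6, Section 2]. For a normal valuation $\rho$ for $r$, put $\rho^*=\iota_\emptyset\ominus\rho$, which is again a normal valuation for $r$. For every normal $\sigma$,

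$$\sigma\ominus\rho=(\sigma\oplus\iota_\emptyset)\ominus\rho=\sigma\oplus\rho^*. \tag{1}$$

We do not assume that $\rho^*$ cancels $\rho$.

## 3. Compositional Models in VBS

**Composition.** If $\rho$ and $\sigma$ are normal valuations for $r$ and $s$, their composition is

$$\rho\triangleright\sigma=(\rho\oplus\sigma)\ominus\sigma^{\downarrow r\cap s}.$$

Chains of compositions are evaluated from the left.

**Separators.** The separators of a sequence of sets $(s_1,\dots,s_n)$ are

$$r_j=s_j\cap(s_1\cup\dots\cup s_{j-1}),\qquad j=2,\dots,n.$$

The sequence *meets RIP* if each $r_j$ is contained in some $s_k$ with $k<j$. Equivalently, $r_j=s_j\cap s_k$ for some $k<j$. The sets may be empty, nested, or repeated.

**Decomposability.** A normal valuation $\tau$ for $t$ is *decomposable* with respect to a sequence $(s_1,\dots,s_n)$ of subsets of $t$ if the sequence meets RIP and $\tau=\tau^{\downarrow s_1}\triangleright\dots\triangleright\tau^{\downarrow s_n}$.

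## 4. Reordering Decomposable Compositional Models

The last sentence of the following theorem is Theorem 5 of [6].

**Theorem 1.** *Suppose $\tau$ is a normal valuation for $t$, and suppose a sequence $(s_1,\dots,s_n)$ of subsets of $t$ and a permutation $(s'_1,\dots,s'_n)$ of it both meet RIP. Then*

$$\tau^{\downarrow s_1}\triangleright\dots\triangleright\tau^{\downarrow s_n}=\tau^{\downarrow s'_1}\triangleright\dots\triangleright\tau^{\downarrow s'_n}.$$

*In particular, if $\tau$ is decomposable with respect to the first sequence, then it is decomposable with respect to the second.*

*Proof:* By Equation (1),

$$\tau^{\downarrow s_1}\triangleright\dots\triangleright\tau^{\downarrow s_n}=\bigoplus_{j=1}^n\tau^{\downarrow s_j}\;\oplus\;\bigoplus_{j=2}^n(\tau^{\downarrow r_j})^*. \tag{2}$$

So it suffices to show that the two sequences have the same separators, counted with repetitions.

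For any set $a$ and any $j\ge2$,

$$a\subseteq r_j\iff a\subseteq s_j\ \text{ and }\ a\subseteq s_k\text{ for some }k<j,$$

where $\Rightarrow$ is RIP and $\Leftarrow$ is the definition of $r_j$. The right side holds for all indices $j$ with $a\subseteq s_j$ except the first. Therefore

$$|\{j\mid a\subseteq r_j\}|=\max\{0,\ |\{j\mid a\subseteq s_j\}|-1\}. \tag{3}$$

Thus every set is contained in equally many members of the two lists of separators.

This stays true if we delete a common member once from each list. Do so until the lists have no common member. If anything remains, let $a$ be a remaining separator of largest size in the two lists together. It is contained in a member of its own list, namely itself, and hence in a member of the other list. By maximality that member equals $a$, a contradiction. So nothing remains, and the original lists agree up to order. $\square$

**Example 1.** Consider the sets $\{A,B,C\}$, $\{B,C,D\}$, $\{C,E\}$ in any RIP ordering. The set $\{B,C\}$ lies in two of them, and no larger set does. By Equation (3), one separator is $\{B,C\}$. The set $\{C\}$ lies in all three, and no larger set does, so the other separator is $\{C\}$.

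## 5. Conditioning in Decomposable Compositional Models

We now recover the results of [6, Section 6]. For a normal valuation $\sigma$ for $s$ and $r\subseteq s$, write

$$\iota_{\sigma(r)}=\sigma^{\downarrow r}\ominus\sigma^{\downarrow r}=\sigma^{\downarrow r}\oplus(\sigma^{\downarrow r})^*.$$

This section uses two more axioms, in which $\rho$ and $\sigma$ are normal valuations for $r$ and $s$.

4. (*Local Computation*) If $r\subseteq a\subseteq r\cup s$, then $(\rho\oplus\sigma)^{\downarrow a}=\rho\oplus\sigma^{\downarrow a\cap s}$.
5. (*Absorption*) If $r\subseteq s$, then $\sigma\oplus\iota_{\sigma(r)}=\sigma$.

Axiom 4 is the local computation axiom of [6], applied to each variable outside $a$ in turn. Axiom 5 is an instance of Shenoy's Axiom CM1 [11], which states that an identity for a marginal of $\sigma$ is an identity for $\sigma$. It is used in [6] as well, where it is Theorem 1 and rests on a proposition quoted from [12]. Example 2 below shows that it does not follow from the axioms listed in [6, Section 2], and that the next theorem fails without it.

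**Theorem 2.** *Assume Axioms 1–5. Suppose $\tau$ is a normal valuation for $t$ that is decomposable with respect to $(s_1,\dots,s_n)$, and suppose $X\in t$. The sets can be reordered so that they meet RIP and $X\in s_1$. For every such ordering, the conditional $\hat\tau=\tau\ominus\tau^{\downarrow\{X\}}$ has the following properties.*

1. $\hat\tau=(\iota_{\tau(X)}\triangleright\tau^{\downarrow s_1})\triangleright\tau^{\downarrow s_2}\triangleright\dots\triangleright\tau^{\downarrow s_n}$.
2. $\hat\tau^{\downarrow s_1}=\iota_{\tau(X)}\triangleright\tau^{\downarrow s_1}$, *and* $\hat\tau^{\downarrow s_j}=\hat\tau^{\downarrow r_j}\triangleright\tau^{\downarrow s_j}$ *for* $j\ge2$.
3. $\hat\tau$ *is decomposable with respect to* $(s_1,\dots,s_n)$.

*Proof:* By the domain axiom, $t=s_1\cup\dots\cup s_n$, so $X$ lies in some $s_i$. The well-known fact that any $s_i$ can start a RIP ordering follows by induction on $n$, the case $n=1$ being trivial. If $i<n$, reorder the first $n-1$ sets and leave $s_n$ last. If $i=n$, choose $k<n$ with $r_n\subseteq s_k$, reorder the first $n-1$ sets to start with $s_k$, and put $s_n$ in front. The separator of $s_k$ then lies in $s_n$. The later separators do not change, because $s_n\cap s_\ell\subseteq s_k$ for all $\ell<n$.

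Now fix a RIP ordering with $X\in s_1$. By Theorem 1, $\tau$ is decomposable with respect to it. Put

$$u_j=s_1\cup\dots\cup s_j,\qquad \gamma_j=\tau^{\downarrow s_j}\oplus(\tau^{\downarrow r_j})^*,\qquad \pi_j=\tau^{\downarrow s_1}\oplus\gamma_2\oplus\dots\oplus\gamma_j.$$

For $j\ge2$, Axiom 4 gives

$$\pi_j^{\downarrow u_{j-1}}=\pi_{j-1}\oplus\gamma_j^{\downarrow r_j}=\pi_{j-1}\oplus\iota_{\tau(r_j)}=\pi_{j-1}.$$

The last equality holds because $\pi_{j-1}$ has a factor $\tau^{\downarrow s_k}$ with $r_j\subseteq s_k$, which absorbs $\iota_{\tau(r_j)}$. Since $\pi_n=\tau$ by Equation (2), it follows that $\tau^{\downarrow u_j}=\pi_j$ for all $j$. As $X\in u_j$, Equation (1) and Axiom 4 yield

$$\hat\tau^{\downarrow u_j}=(\tau^{\downarrow\{X\}})^*\oplus\pi_j.$$

For $j=1$, this equals $\iota_{\tau(X)}\triangleright\tau^{\downarrow s_1}$ by absorption. For $j\ge2$, it gives

$$\hat\tau^{\downarrow u_j}=\hat\tau^{\downarrow u_{j-1}}\oplus\gamma_j=\hat\tau^{\downarrow u_{j-1}}\triangleright\tau^{\downarrow s_j}. \tag{4}$$

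Iterating Equation (4) proves Statement 1. Marginalizing it to $s_j$ with Axiom 4 gives

$$\hat\tau^{\downarrow s_j}=\hat\tau^{\downarrow r_j}\oplus\gamma_j=\hat\tau^{\downarrow r_j}\triangleright\tau^{\downarrow s_j},$$

which completes Statement 2. Finally, this formula, absorption, and Equation (4) give

$$\hat\tau^{\downarrow u_{j-1}}\triangleright\hat\tau^{\downarrow s_j}=\hat\tau^{\downarrow u_{j-1}}\oplus\iota_{\hat\tau(r_j)}\oplus\gamma_j=\hat\tau^{\downarrow u_j},$$

and iterating proves Statement 3. $\square$

The recursion in Statement 2 is local. By RIP, $\hat\tau^{\downarrow r_j}$ is a marginal of some $\hat\tau^{\downarrow s_k}$ that has already been computed, so every operation takes place within one of the sets $s_i$.

## 6. Comparison with Alternative Proofs

**Proofs through Junction Trees.** To complete the argument of [6] along the lines of [3], one first turns each RIP ordering into a junction tree. One then proves that junction trees are spanning trees of maximal weight [3, Theorem 1], and follows the stages of Kruskal's algorithm to compare their separators [3, Corollary 1]. These results are stated for the cliques of a connected triangulated graph, so they must also be adapted to nested or repeated sets and to empty separators. The last two paragraphs of the proof of Theorem 1 replace all of these steps.

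**Proofs through Factorization.** Another route, familiar from graphical models [8], is to show that a combination of valuations for $s_1,\dots,s_n$ is decomposable with respect to every RIP ordering of these sets. It proceeds by induction, computing marginals and cancelling a separator marginal at each step. The cancellation requires absorption, which Theorem 1 does not assume. Without absorption the factorization statement is false.

**Example 2.** Let the valuations be all real functions on finite state spaces, each regarded as normal. Let combination be pointwise multiplication, and let marginalization be summation. Define $\sigma\ominus\rho$ pointwise as $\sigma/\rho$ where $\rho\ne0$, and as $\sigma$ where $\rho=0$. Axioms 1–4 hold, the constant $1$ is an identity on every domain, and $(\rho\oplus\rho)\ominus\rho=\rho$. Thus all the axioms listed in [6, Section 2] are satisfied.

Let $Y$ take the values $1$ and $-1$, and define $\tau$ for $\{X,Y\}$ by $\tau(x,y)=y$. Then $\tau^{\downarrow\{X\}}=0$ and $\iota_{\tau(X)}=0$, so absorption fails. Although $\tau$ is a combination of valuations for $\{X\}$ and $\{Y\}$, we have $\tau^{\downarrow\{X\}}\triangleright\tau^{\downarrow\{Y\}}=0\ne\tau$. Moreover, $\hat\tau=\tau$ while $\iota_{\tau(X)}\triangleright\tau=0$, so Statement 1 of Theorem 2 fails already for $n=1$.

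**Conditioning.** In [6], Statement 1 of Theorem 2 is obtained by applying a restricted associative law for composition $n-1$ times, each time subject to a domination condition. Here all three statements come from the recursion (4), and neither that law nor domination is needed.

## 7. Summary and Conclusions

We have proved the reordering theorem of Jiroušek and Shenoy in full, using only part of their axioms and no external results. A composition of marginals is a commutative combination with one factor for each set and one for each separator. Under RIP, the separators are determined by how many of the sets contain each subset of variables, and these numbers do not depend on the ordering. When the local computation and absorption axioms are added, the same expansion gives the local procedure for conditioning and shows that the conditional is again decomposable.

## References

[1] J. R. S. Blair and B. W. Peyton. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, pages 1–29. Springer, 1993.

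[2] S. J. Haberman. *The Analysis of Frequency Data*. University of Chicago Press, 1974. Lemma 2.8 is cited here as reported in [6].

[3] F. V. Jensen and F. Jensen. Optimal junction trees. In *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*, 1994. arXiv:1302.6823.

[4] R. Jiroušek. Composition of probability measures on finite spaces. In *Proceedings of the Thirteenth Conference on Uncertainty in Artificial Intelligence*, pages 274–281, 1997.

[5] R. Jiroušek and P. P. Shenoy. Conditioning in decomposable compositional models in valuation-based systems. In *Advances in Computational Intelligence (IPMU 2012)*, pages 676–685. Springer, 2012.

[6] R. Jiroušek and P. P. Shenoy. Compositional models in valuation-based systems. *International Journal of Approximate Reasoning*, 55(1):277–293, 2014.

[7] J. Kohlas. *Information Algebras: Generic Structures for Inference*. Springer, 2003.

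[8] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[9] S. L. Lauritzen and F. V. Jensen. Local computation with valuations from a commutative semigroup. *Annals of Mathematics and Artificial Intelligence*, 21(1):51–69, 1997.

[10] P. P. Shenoy. A valuation-based language for expert systems. *International Journal of Approximate Reasoning*, 3:383–411, 1989.

[11] P. P. Shenoy. Conditional independence in uncertainty theories. In *Proceedings of the Eighth Conference on Uncertainty in Artificial Intelligence*, 1992. arXiv:1303.5429.

[12] P. P. Shenoy. Conditional independence in valuation-based systems. *International Journal of Approximate Reasoning*, 10(3):203–234, 1994.

[13] M. Studený and J. Cussens. Towards using the chordal graph polytope in learning decomposable models. *International Journal of Approximate Reasoning*, 88:259–281, 2017.
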